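\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lat}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{The Asymptotic Latency-Security-Load Trade-off of Blockchain
Radio Access Networks with Poisson Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockchain radio access network (B-RAN) makes a request wait both for
confirmation and for a free link. We determine, to first order as
$\varepsilon\to0$, the least average latency at which a served request is
reversed with probability at most $\varepsilon$ under every attack. The
formula is uniform in the traffic intensity $\rho$ and the number of links.
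We assume Poisson arrivals and mining, exponential sessions, a minority
attacker and no propagation delay. Latency is measured without attack and
weighted by session length. The converse covers every ledger that is a
function of the set of published blocks, and every causal policy that neither
drops requests nor interrupts sessions. The longest chain with a two-stage
rule attains it. The optimum is not the unloaded confirmation time plus a
queuing delay. The spare capacity $1-\rho$ acts as a second error
probability, and as it shrinks the confirmation term more than doubles, even
in networks so large that the ordinary queuing delay stays bounded.
\end{abstract}

\section{Introduction}

Wireless operators could serve more traffic by pooling their access points,
but they have little reason to trust one another. A blockchain radio access
network (B-RAN) replaces that trust with a ledger, and serves a request once
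its record is unlikely to be undone. Pooling is meant to keep links busy,
whereas security may require a link to stand idle until enough blocks arrive.

Ling \emph{et al.} \cite{Ling} modeled B-RAN as a queue with $s$ links behind
an $N$-confirmation rule, and traced a latency-security curve by varying $N$.
Later studies \cite{Hier,Markov} extended the queuing model and kept the
rule. Security has mostly been studied for one transaction at a time,
following Nakamoto \cite{Nakamoto}. Let $\beta<1$ be the attacker's relative
mining rate, and neglect propagation delay. Guo and Ren \cite{GuoRen} showed
that the risk of a fixed depth has exponent $\ln\frac{(1+\beta)^2}{4\beta}$
per block against all attacks. Li \emph{et al.} \cite{LiGuoRen} obtained the
exponent $(1-\sqrt\beta)^2$ per block time for a fixed waiting time.
Sompolinsky and Zohar \cite{SZ} gave a faster acceptance rule that uses both
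depth and time. Doger and Ulukus \cite{Doger} connected fixed-depth security
with the queue for block space.

These works evaluate particular designs, and they leave three questions open.
1) What is the least latency over all confirmation and scheduling policies?
2) Can a ledger other than the longest chain do better? 3) Does the load only
shift the trade-off curve, as \cite{Ling} suggests, or does it change the
exponent?

We answer them asymptotically, under the traffic and mining assumptions of
\cite{Ling} and for the class of designs in Section II. Let $\varepsilon$ be
the tolerated probability of reversal, and write the traffic intensity as
$\rho=1-\varepsilon^{\gamma}$. With time measured in block times, the least
average latency is
\[
(1+o(1))\left(\frac{\ln(1/\varepsilon)}{J(x_\gamma)}
+\frac1{s\lambda^c-\lambda^a}\right),\qquad\varepsilon\to0,
\]
uniformly in $s$ and $\rho$. The exponent $J(x_\gamma)$ is explicit. It
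falls from $\beta-1-\ln\beta$ at $\gamma=0$ to $(1-\sqrt\beta)^2$ at a
critical load, and is constant afterwards. Our contributions are as follows.
\begin{itemize}
\item We prove a non-asymptotic converse for all ledgers computed from the
set of published blocks. When honest blocks are scarce, the network must idle
its links, serve unsafe requests, or draw on a backlog that it was already
holding.
\item We match the converse with the longest chain and a rule that inspects
the chain once, and we prove its security against all attacks.
\item For a fixed number of links and $1-\rho$ of order
$1/\sqrt{\ln(1/\varepsilon)}$, we find the second-order term of the optimal
latency. It strictly exceeds the ordinary queuing delay.
\item In large networks with $\gamma>0$, we show that the design of
\cite{Ling} meets the optimal latency to first order at exactly one value of
$\gamma$.
\end{itemize}

Several ingredients have earlier sources. The exponent at $\gamma=0$ is the
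rate of Wald's sequential test \cite{Wald}. The curve has the form of the
trade-offs of Hoeffding \cite{Hoeffding} and Forney \cite{Forney}, and
two-stage tests between fixed and sequential sampling appear in
\cite{Lalitha}. Our attack is a quantitative version of the simulation
argument for late-joining nodes \cite{PassShi}. Lemma \ref{lem:settle} adapts
the block counting of \cite{LiGuoRen,GuoRen}. To our knowledge, the role of
spare capacity and the resulting characterization are new.

Sections II and III give the framework and the mining model. Sections IV and
V treat the queue and its latency, and Section VI treats security. Section VII
derives the trade-off, and Section VIII concludes. Table \ref{tab:var} lists
the main variables.

\begin{table}
\centering
\caption{Main variables (the mean honest block time is $1$)\label{tab:var}}
\begin{tabular}{|c|l|c|l|}
\hline
$\lambda^a$ & Arrival rate & $T^c=1/\lambda^c$ & Mean session length\\\hline
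$s$ & Number of links & $c=s\lambda^c$ & Total service rate\\\hline
$\rho=\lambda^a/c$ & Traffic intensity & $\eta=1-\rho$ & Spare capacity\\\hline
$W=1/(\eta c)$ & Queuing term & $\beta$ & Attacker's mining rate\\\hline
$\ell=\ln(1/\varepsilon)$ & Security level & $\gamma=\ln(1/\eta)/\ell$ & Load exponent\\\hline
\end{tabular}
\end{table}

\section{B-RAN Framework}

\subsection{Access Workflow}

Requests arrive as a Poisson process of rate $\lambda^a$ at an initially
empty network of $s$ links. Session lengths are independent and exponential
with mean $T^c$, and $\rho<1$. We write $R(u,t]$ for the number of arrivals
in $(u,t]$ and $X(u,t]$ for their total length. Each request carries an
independent serial number with a continuous distribution. Its issuer can
produce a \emph{twin}, which is identical except for a newly drawn serial
number. A request and its twin spend the same credit and therefore conflict.

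A \emph{policy} decides when each request starts service. It may use the
whole public history, the session lengths and private randomness. It may
reorder requests and leave links idle. It may not interrupt a session, and it
may discard a request only if a conflicting one is recorded.

\subsection{Consensus Mechanism}

Honest miners and the attacker solve puzzles at the points of Poisson
processes $H$ and $A$, of rates $1$ and $\beta\in(0,1)$. These processes are
independent of each other and of the requests. A miner chooses a content
first, and a success turns it into a block with a fresh random hash. Blocks
have unlimited size and do not reveal whether their miner is honest. Requests
and published blocks reach everyone at once, and honest blocks are published
when mined.

A \emph{ledger protocol} has two parts.
\begin{itemize}
\item A mining rule gives the content on which honest miners work, from the
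public history and fresh randomness. Anyone can evaluate it on a real or an
invented history.
\item A ledger function maps the \emph{set} of published blocks to a set of
recorded requests, no two of which conflict.
\end{itemize}
The ledger function does not see the order of publication, which a newly
arrived device cannot verify. Otherwise it is arbitrary. It may select the
longest chain, follow heaviest subtrees, or order a directed acyclic graph.
A \emph{design} is a ledger protocol together with a policy.

\subsection{Performance Measures}

In an attack on the $k$-th request, the attacker is its issuer. The attacker
may create conflicting requests, mine on any content from time $0$, and
publish at any time. It does not control the arrival times. It succeeds if
the request is unrecorded at some moment at or after the start of its
service. A design is \emph{$\varepsilon$-secure} if every attack on every
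request succeeds with probability at most $\varepsilon$.

As in \cite{Ling}, latency is measured without attack. For a nonnegative
process $f$, put
\[
\av{f}=\limsup_{t\to\infty}\frac1t\int_0^t\E f(u)\,du .
\]
Let $Q(t)$ be the number of requests that have arrived but not started, and
let $V_w(t)$ be their total length. The \emph{latency} is
$\Lat=\av{V_w}/(\rho s)$. This is Little's expression for the mean wait when
each request is weighted by its length. For a policy that ignores lengths it
equals $\av{Q}/\lambda^a$, the ordinary mean wait used in \cite{Ling}.

Let $\Lat^*$ be the infimum of $\Lat$ over $\varepsilon$-secure designs. The
policies we construct ignore lengths, so our results also give the least
ordinary mean wait among such policies. Throughout, $\beta$ and $\lambda^c$
are fixed and $\ell=\ln(1/\varepsilon)\to\infty$.

\section{Mining Model}

For $\sqrt\beta\le x\le1$, define
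\begin{equation}\label{eq:IJ}
I(x)=x\ln x-x+1,\qquad J(x)=x\ln\frac{x^2}{\beta}-2x+1+\beta .
\end{equation}
Here $I(x)$ is the large deviation rate for the honest miners to produce $x$
blocks per unit time, and $J(x)$ is the rate for both sides to do so. The
function $I$ decreases to $I(1)=0$. The function $J$ increases from
$J(\sqrt\beta)=(1-\sqrt\beta)^2$ to $J(1)=\beta-1-\ln\beta$.

Consider a \emph{window} $(t,t+T]$. A \emph{window event} is an event
specified by the positions of the honest block times within the window. The
attacker of Section VI imitates honest blocks one at a time, each after it
has appeared. Its \emph{backlog} starts from zero at time $t$, rises by one
at each point of $H$, and falls by one at each point of $A$ if it is
positive. Let $r$ be the probability that the backlog is zero at some time
$t'\ge t+T$, given the honest block times in the window.

We call a process \emph{regular} on an interval if its increment over each
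subinterval, of length $y$, is within $(1+\sqrt y)\ell^{0.01}$ of its mean. A
probability is \emph{negligible} if it is $o(\ell^{-k})$ for every $k$. On an
interval of length $O(\ell)$, $H$ is irregular with negligible probability.
This follows from Bernstein's inequality, a union bound over integer
endpoints, and monotonicity. The same holds for $R$ and $X$ when $s$ is fixed.

\begin{lem}\label{lem:catch}
(a) For all large $T$ and all $x\in[\sqrt\beta,1]$, there is a window event
of probability $p$ on which $r\ge q$, where
\[
p\ge T^{-2}e^{-TI(x)},\qquad pq\ge T^{-4}e^{-TJ(x)} .
\]
(b) If $T=\Theta(\ell)$ and $H$ is regular on the window, then
$r\ge\exp(-Z-O(\ell^{0.36}))$, where
\begin{equation}\label{eq:Z}
Z=H(t,t+T]\ln\frac1\beta-(1-\beta)T
=J(1)T+\bigl(H(t,t+T]-T\bigr)\ln\frac1\beta .
\end{equation}
\end{lem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

\section{B-RAN Queuing Model}

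Let $V(t)$ be the workload, that is, $V_w(t)$ plus the remaining lengths of
the sessions in progress. The links remove work at rate at most $s$, so
\begin{equation}\label{eq:drain}
V(t)\ge V(u)+X(u,t]-s(t-u),\qquad u\le t .
\end{equation}
For the window $(t,t+T]$, let $F$ be the number of requests that arrive in it
and start service before its end. In time averages, $F$ and window events are
regarded as processes indexed by $t$.

\begin{lem}\label{lem:flow}
For any design with $\Lat<\infty$ and any window event $\D$ of probability $p$,
\begin{align}
\av{V}&\le\rho s(\Lat+T^c),\label{eq:VL}\\
p\av{(sT-V)^+}&\le\eta sT+T\av{F\one_\D},\label{eq:flow}\\
\av{V}&\ge\rho sTp-T\av{F\one_\D}.\label{eq:light}
\end{align}
\end{lem}
\begin{proof}
While in service, a session of length $y$ contributes $y^2/2$ to the integral
of $V$. Sessions in service therefore add at most
$\lambda^a(T^c)^2=\rho sT^c$ to $\av{V_w}$. This proves \eqref{eq:VL}.

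For $u\le t$ we have $\E V(u)\ge\E V(t)-\rho s(t-u)$. Hence
$\int_0^t\E V(u)\,du\ge(\E V(t))^2/(2\rho s)$, and \eqref{eq:VL} gives
$\E V(t)=O(\sqrt t)$. The expected idle link time in $(0,t]$ is thus
$\eta st+\E V(t)=\eta st+o(t)$. If $D$ denotes the idle link time in the
window, then $\av{D}=\eta sT$.

The work done in the window is $sT-D$. Earlier arrivals supply at most $V(t)$
of it, and each request counted by $F$ supplies at most $T$. Hence
\[
(sT-V(t))^+\le D+TF .
\]
Multiply by $\one_\D$ and average. Since $\D$ is independent of $V(t)$, this
gives \eqref{eq:flow}.

Finally, $V(t+T)\ge(X(t,t+T]-TF)\one_\D$, and $X$ is independent of $\D$.
This gives \eqref{eq:light}.
\end{proof}

Inequality \eqref{eq:flow} is the source of the load effect. Suppose that new
requests cannot safely be served on $\D$, and that $p\gg\eta$. Then the
workload must be nearly $sT$ or more at \emph{almost all} times, however rare
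$\D$ is.

\section{Latency Analysis of B-RAN}

A \emph{gate} declares a request that arrives at time $a$ eligible at a time
$a+\tau(a)$ determined by the growth of the chain. A free link takes the
oldest eligible request. This policy ignores lengths. We may therefore
generate session completions from a Poisson process $C$ of rate $c$,
independent of $R$ and $H$, whose points are all used while all links are
busy. Let $U(u)$ count the ineligible requests at time $u$. Looking back to
the last time at which no eligible request was waiting gives the usual
bound \cite{Loynes}
\begin{equation}\label{eq:loynes}
Q(t)\le\sup_{u\le t}\{U(u)+R(u,t]-C(u,t]\}.
\end{equation}

\begin{thm}\label{thm:gate}
Suppose that, without attack, $\tau(a)$ is a fixed function of the honest
block times measured from $a$. Put $\pi(y)=\Pr\{\tau(a)>y\}$. For all $T>0$
and $\zeta\in(0,1)$,
\begin{equation}\label{eq:gate}
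\Lat\le T+\frac{W}{1-\zeta}+\frac{3m^2}{\zeta\eta T^c},\qquad
m=T^c\sqrt{\pi(T)}+\int_T^\infty\!\sqrt{\pi(y)}\,dy .
\end{equation}
\end{thm}
\begin{proof}
Extend all processes to negative times, which can only increase the bound
\eqref{eq:loynes}. Let $P(u)$ count the ineligible requests of age at least
$T$, so that $U(u)\le R(u-T,u]+P(u)$. Split $C$ into independent Poisson
processes $C_1$ and $C_2$ of rates $c-b$ and $b=\zeta\eta c$. Then
\[
Q(t)\le R(t-T,t]+\sup_{u\le t}\{R(u-T,t-T]-C_1(u,t]\}
+\sup_{u\le t}\{P(u)-C_2(u,t]\}.
\]
The first term has mean $\lambda^aT$. The second is distributed as a
stationary M/M/1 queue, with mean
$\lambda^a/(c-b-\lambda^a)=\lambda^aW/(1-\zeta)$.

For the third, put $h=T^c$. When $u\in(t-(j+1)h,t-jh]$, $P(u)$ is at most the
number $P_j$ of arrivals in the set
\[
\{a\le t-jh-T:\ \tau(a)>\max(T,\,t-(j+1)h-a)\}.
\]
The $P_j$ have a common law and are independent of $C_2$. Let $\Lambda$ be
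the measure of this set for $j=0$. Given $H$, the variable $P_0$ is Poisson
with mean $\lambda^a\Lambda$. Minkowski's inequality gives
$\E\Lambda^2\le m^2$, and also $\E\Lambda\le m\sqrt{\pi(T)}\le m^2/h$. The
process $C_2$ spends mean time $1/b$ at each level. Hence the third term has
mean at most
\begin{align*}
\sum_{j\ge0}\E(P_0-C_2(0,jh])^+
&\le\E P_0+\frac1h\int_0^\infty\E(P_0-C_2(0,y])^+\,dy\\
&=\E P_0+\frac{\E[P_0(P_0+1)]}{2bh}
\le\frac{\lambda^am^2}{h}\left(1+\frac{\rho/2+1/s}{\zeta\eta}\right).
\end{align*}
Adding the three means and dividing by $\lambda^a$ proves \eqref{eq:gate}.
\end{proof}

\section{Security Considerations}

\subsection{Alternative History Attack on an Arbitrary Ledger}

Outmining the honest network need not defeat a general ledger function. Our
attacker instead builds a history with the same distribution as the real one.

\begin{thm}\label{thm:mirror}
Let $\D$ be a window event of probability $p>0$ on which $r\ge q>0$. Every
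$\varepsilon$-secure design satisfies
\begin{equation}\label{eq:mirror}
\av{F\one_\D}\le\lambda^aT\sqrt{2\varepsilon p/q}.
\end{equation}
If its latency is finite, then with
$\delta=\eta/p+\lambda^cT\sqrt{2\varepsilon/(pq)}$,
\begin{align}
\av{(sT-V)^+}&\le sT\delta,\label{eq:deficit}\\
\Lat+T^c&\ge T\max\Bigl\{1-\delta,\ p-\lambda^cT\sqrt{2\varepsilon p/q}\Bigr\}.
\label{eq:converse}
\end{align}
\end{thm}
\begin{proof}
Fix an offset in $[0,T)$ and cut the time after it into consecutive windows.
Suppose request $k$ arrives at time $a$ in the window $(t,t+T]$. The attacker
draws a twin and simulates a second history. In it the twin arrives in place
of request $k$, the other requests are unchanged, and blocks appear at the
real honest block times. The content of each simulated block comes from the
mining rule applied to the simulated history.

The attacker can work on a simulated block once the corresponding honest
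block has appeared and the earlier simulated blocks have been mined. The
number of blocks it still has to mine is therefore at most the backlog of
Section III. It publishes them all at the first time $t'\ge t+T$ at which
that backlog is zero. Until then, the real history is the one without attack.

Let $\mathcal G_k$ be generated by the history before $a$, the processes $H$
and $A$, all arrival times and lengths, the other serial numbers, and the
policy's randomness. Let $\varphi_k$ be the probability, given
$\mathcal G_k$, that request $k$ starts before $t+T$ without attack.

The time $t'$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$ with
$t'<\infty$, the two histories up to $t'$ are independent and identically
distributed. Indeed, they differ only through the serial number, the hashes
and the randomness of the mining rule. With probability $\varphi_k^2$, the
policy applied to each history starts the respective request before $t+T$.
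Exchanging the histories preserves this event and the set of blocks published
by $t'$. The ledger of that set omits the request or its twin. By symmetry,
the attack succeeds with conditional probability at least $\varphi_k^2/2$.

By causality, $\varphi_k$ depends neither on $A$ nor on $H$ after $t+T$.
Averaging over these gives
\[
\varepsilon\ge\tfrac12\E[\varphi_k^2r]\ge\tfrac q2\E[\varphi_k^2\one_\D],
\]
where $r$ and $\D$ refer to the window of request $k$.

Let $e_k$ indicate that request $k$ arrives in one of the first $n$ windows
and that $\D$ occurs there. Then $\sum_k\E e_k=n\lambda^aTp$. The expected
number of these arrivals with index above $\lambda^a(n+1)T+n^{2/3}$ is
$o(n)$, uniformly in the offset. Hence
$\sum_k\E[\varphi_k^2e_k]\le2n\lambda^aT\varepsilon/q+o(n)$. By
Cauchy--Schwarz,
\[
\sum_k\E[\varphi_ke_k]\le n\lambda^aT\sqrt{2\varepsilon p/q}+o(n).
\]
The left side is the sum of $\E[F\one_\D]$ over the $n$ windows. Averaging
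over the offset proves \eqref{eq:mirror}. Substituting \eqref{eq:mirror} into
Lemma \ref{lem:flow} gives \eqref{eq:deficit} and \eqref{eq:converse}.
\end{proof}

\subsection{Probability of Successful Attack on the Longest Chain}

For achievability we use the usual ledger. The \emph{main chain} is a longest
published chain, with ties broken by hash, and $G(t)$ is its height. An
honest block extends it and records every pending request that does not
conflict with a recorded one. Honest blocks thus have distinct heights, and
$G(t)-G(u)\ge H(u,t]$. A gate discards a request if a conflicting one is
recorded when it becomes eligible.

Call a request that arrived at $a$ \emph{settled} at time $t$ if some honest
block mined in $(a,t]$ is on the main chain at all times from $t$ on. Then
the request or a conflicting one is recorded forever. An attack can therefore
succeed only if the request is unsettled when it becomes eligible.

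\begin{lem}\label{lem:settle}
If the request is unsettled at time $t$, then
\[
K:=M_-+A(a,t]+M_+\ge G(t)-G(a),
\]
where $M_-=\sup_{u\le a}(A-H)(u,a]$ and $M_+=\sup_{t'\ge t}(A-H)(t,t']$.
\end{lem}
\begin{proof}
If the main chain at $t$ has no honest block mined after $a$, let $t'=t$ and
take two copies of that chain. Otherwise let $t'$ be the time at which the
first such block leaves the main chain, and take the main chains just before
and after this change. In both cases the two chains have height at least
$G(t)+H(t,t')$.

Their last common honest block, possibly the genesis block, was mined at some
$u\le a$. Its height is at most $G(a)-H(u,a]$. At each greater height up to
$G(t)+H(t,t')$, one of the chains has an attacker's block. This is because a
common block there is not honest, and two different blocks cannot both be
honest. All these blocks were mined in $(u,t']$, so
\[
A(u,t']\ge H(u,a]+G(t)-G(a)+H(t,t').
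\]
Since $A$ and $H$ have no common points, $A(t,t']-H(t,t')\le M_+$, and the
claim follows.
\end{proof}

For fixed $a$ and $t$, the variables $M_-$, $M_+$, $A(a,t]$ and $H(a,t]$ are
independent. The gambler's ruin formula gives $\Pr\{M_\pm\ge j\}\le\beta^j$.

The \emph{two-stage gate} has parameters $x\in[\sqrt\beta,1)$ and $T\le T'$.
A request becomes eligible at age $T$ if the chain has grown by at least $xT$
since its arrival, and at age $T'$ otherwise.

\begin{thm}\label{thm:secure}
Under the two-stage gate, every attack succeeds with probability at most
\[
\Bigl(\frac{1-\beta}{1-x}\Bigr)^2e^{-TJ(x)}+(1+\sqrt\beta)^2e^{-T'J(\sqrt\beta)} .
\]
\end{thm}
\begin{proof}
Condition on $a$, and put $H_T=H(a,a+T]$. If the request passes the test at
age $T$ and is unsettled, Lemma \ref{lem:settle} gives $K\ge\max(xT,H_T)$.
Both $x^2/\beta$ and $1/x$ are at least $1$. The probability of this event is
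therefore at most
\[
\E\bigl[(x^2/\beta)^{K-xT}x^{H_T-K}\bigr]
=(x^2/\beta)^{-xT}\,\E(x/\beta)^K\,\E x^{H_T}.
\]
Now $\E(x/\beta)^{M_\pm}\le(1-\beta)/(1-x)$,
$\E(x/\beta)^{A(a,a+T]}=e^{(x-\beta)T}$ and $\E x^{H_T}=e^{(x-1)T}$. This
gives the first term. At age $T'$ we use only $K\ge H(a,a+T']$. The same
calculation with $x=\sqrt\beta$ gives the second term, which is the bound of
\cite[Theorem 3.3]{LiGuoRen}.
\end{proof}

\section{Latency-Security-Load Trade-off}

The ratio $I/J$ decreases continuously on $[\sqrt\beta,1]$ from
$\gamma_c=I(\sqrt\beta)/J(\sqrt\beta)$ to $0$. Recall that
$\gamma=\ln(1/\eta)/\ell$. Define $x_\gamma\in[\sqrt\beta,1]$ and $T^*$ by
\begin{equation}\label{eq:Tstar}
\frac{I(x_\gamma)}{J(x_\gamma)}=\min(\gamma,\gamma_c),\qquad
T^*=\frac{\ell}{J(x_\gamma)} .
\end{equation}
Then $e^{-T^*J(x_\gamma)}=\varepsilon$. Also $e^{-T^*I(x_\gamma)}\ge\eta$,
with equality when $\gamma\le\gamma_c$.

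\begin{thm}\label{thm:main}
In the model of Section II, fix $\beta\in(0,1)$ and $\lambda^c>0$. As
$\varepsilon\to0$,
\begin{equation}\label{eq:main}
\Lat^*=(1+o(1))\,(T^*+W)
\end{equation}
uniformly over $s\ge1$ and $\rho\in(0,1)$. For each fixed $\gamma_0>0$,
uniformly over $\gamma\ge\gamma_0$ and $s(1-\rho)\ge1$,
\begin{equation}\label{eq:sharp}
\Lat^*=T^*+O(\ln\ell).
\end{equation}
The longest chain with a two-stage gate attains both.
\end{thm}
\begin{proof}
Fix $\zeta\in(0,1)$. Let $C_0$ be a large constant depending on $\beta$ and
$\gamma_0$. For $\gamma\ge\gamma_0$, both $1-x_\gamma$ and $I(x_\gamma)$ are
bounded away from zero.

\emph{Upper bound.} For $\gamma\ge\gamma_0$, take
\[
x=x_\gamma,\qquad T=T^*+C_0\ln\ell,\qquad T'=\ell/J(\sqrt\beta)+C_0\ln\ell .
\]
By Theorem \ref{thm:secure}, the gate is $\varepsilon$-secure for small
$\varepsilon$. If $\gamma\ge\gamma_c$, then $T=T'$ and $m=0$ in Theorem
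\ref{thm:gate}. Otherwise the Chernoff bound gives
$\pi(T)\le e^{-TI(x)}=\eta\ell^{-C_0I(x)}$, so
$m^2\le(T^c+T')^2\pi(T)=o(\eta)$. In both cases
\begin{equation}\label{eq:upper}
\Lat^*\le T^*+O(\ln\ell)+W/(1-\zeta).
\end{equation}
For $\gamma<\gamma_0$, use the gate built for $\gamma_0$. It has
$m^2=o(\varepsilon^{\gamma_0})=o(\eta)$, so \eqref{eq:upper} holds with $T^*$
multiplied by at most $J(1)/J(x_{\gamma_0})$. Letting $\gamma_0$ and $\zeta$
tend to zero gives the upper bound in \eqref{eq:main}.

\emph{The confirmation term.} For $\gamma\ge\gamma_0$, take
$T=T^*-C_0\ln\ell$ and the event of Lemma \ref{lem:catch}(a) with
$x=x_\gamma$. Then
\[
\eta/p\le T^2\ell^{-C_0I(x)},\qquad\varepsilon/(pq)\le T^4\ell^{-C_0J(x)} .
\]
Thus $\delta=O(1/\ell)$ in Theorem \ref{thm:mirror}, and \eqref{eq:converse}
gives $\Lat^*\ge T^*-O(\ln\ell)$. Since $W\le T^c$ when $s\eta\ge1$, this and
\eqref{eq:upper} prove \eqref{eq:sharp}.

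For the lower bound in \eqref{eq:main}, it suffices to consider sequences of
parameters along which $\eta$ converges in $[0,1]$ and $\gamma$ converges in
$[0,\infty]$. If $\gamma\to0$, take $T=(1-\zeta)T^*$, and let $\D$ be the
event that $H$ is regular on the window. Then $p\to1$, and
$Z=(1-\zeta+o(1))\ell$ on $\D$. By Lemma \ref{lem:catch}(b) we may take
$q=\varepsilon^{1-\zeta/2}$.

If $\eta$ has a positive limit, then $\gamma\to0$ and $W=O(1)$. The second
bound in \eqref{eq:converse} gives $\Lat^*\ge(1-\zeta-o(1))T^*$, as required.
It remains to treat $\eta\to0$. Whatever the limit of $\gamma$, we have then
found $T\ge(1-\zeta)T^*$ for which $\delta\to0$.

\emph{Adding the queuing term.} Put $h=W/\eta$ and
\[
Y(v)=\frac{X(t-vh,t]-svh}{sW},\qquad v\ge0 .
\]
This process has independent increments, mean $-v$ and variance $2\rho v$.
Since $\lambda^ah=\rho/\eta^2\to\infty$, its finite-dimensional laws converge
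to those of $\sqrt2B(v)-v$, where $B$ is a standard Brownian motion. For a
finite set $\mathcal V\subset[0,\infty)$, \eqref{eq:drain} gives
\[
V(t)\ge sT+sW\max_{v\in\mathcal V}Y(v)-\sum_{v\in\mathcal V}(sT-V(t-vh))^+ .
\]
Take time averages and use \eqref{eq:VL} and \eqref{eq:deficit}. The maximum
has bounded second moment, so
\[
\Lat^*+T^c\ge(1-|\mathcal V|\delta)T
+W\Bigl(\E\max_{v\in\mathcal V}\{\sqrt2B(v)-v\}-o(1)\Bigr).
\]
The supremum of $\sqrt2B(v)-v$ over $v\ge0$ is exponential with mean $1$. We
can thus choose $\mathcal V$ so that the expectation exceeds $1-\zeta$. Since
$\zeta$ is arbitrary, \eqref{eq:main} follows.
\end{proof}

The load changes the exponent by more than a factor of two for every $\beta$.
To see this, put $y=\sqrt\beta$. The difference $J(1)-2J(\sqrt\beta)$
vanishes at $y=1$ and has derivative $-2(1-y)^2/y$, so it is positive for
$y<1$. By \eqref{eq:sharp}, the whole increase occurs even when $W$ is at
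most one session length, and adding links at the same $\rho$ does not remove
it. For $\gamma\ge\gamma_c$, a fixed waiting time is optimal to first order.

When $s$ is fixed and $\gamma$ stays positive, $W$ dominates \eqref{eq:main}.
In such a network the interaction of mining and queuing appears in the
second-order term, at a much lighter load.

\begin{thm}\label{thm:second}
Fix $\beta$, $\lambda^c$ and $s$. Put $T_0=\ell/J(1)$ and
$\kappa=\ln(1/\beta)/J(1)$. If $\varepsilon\to0$ and
$(1-\rho)\sqrt{T_0}\to\theta\in(0,\infty)$, then
$\Lat^*=T_0+(\Psi+o(1))\sqrt{T_0}$, where
\[
\Psi=\E\sup_{v\ge0}\Bigl\{\kappa\bigl(B(v+1)-B(v)\bigr)+\sqrt{2/c}\,B'(v)-\theta v\Bigr\}
\]
and $B,B'$ are independent standard Brownian motions. Moreover,
$\Psi>1/(c\theta)=\lim W/\sqrt{T_0}$.
\end{thm}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

We finally compare the optimum with the design of \cite{Ling}. There the
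attack probability is $\mathsf S(N,\beta)=\E\min\{1,\beta^{N-Y+1}\}$, where
$\Pr\{Y=n\}=\binom{n+N-1}{n}\beta^n(1+\beta)^{-N-n}$.

\begin{cor}\label{cor:N}
Fix $\gamma>0$, and let $1-\rho=\varepsilon^\gamma$ and $s(1-\rho)\ge1$. Let
$N$ be the least integer with $\mathsf S(N,\beta)\le\varepsilon$. The
$N$-confirmation gate has latency $T_N+O(\ln\ell)$, where $T_N>N$ solves
\[
T_N-N-N\ln(T_N/N)=\gamma\ell .
\]
The ratio $T_N/T^*$ tends to $1$ if and only if $x_\gamma=(1+\beta)/2$.
\end{cor}
\begin{proof}
Put $\nu=\ln\frac{(1+\beta)^2}{4\beta}$ and
$z=\frac{1+\beta}{2\beta}\in(1,1/\beta)$. Then
$\Pr\{Y=N+1\}\le\mathsf S(N,\beta)\le\E z^{Y-N}=e^{-\nu N}$. Stirling's
formula now gives $N=\ell/\nu+O(\ln\ell)$.

Let $\phi(y)=y-N-N\ln(y/N)$. It is convex, and its slope near $T_N$ is
bounded away from zero. The Chernoff bound gives $\pi(y)\le e^{-\phi(y)}$ for
$y>N$. Theorem \ref{thm:gate} with $T=T_N+C_0\ln\ell$ then gives the upper
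bound. For the lower bound, take $T=T_N-C_0\ln\ell$ and $\D=\{H(t,t+T]<N\}$.
On $\D$ we have $F=0$, and Stirling's formula gives
$p\ge T^{-1}e^{-\phi(T)}$, so $\eta/p=O(1/\ell)$. Now apply \eqref{eq:flow}
and \eqref{eq:VL}.

The function $J(x)/x$ has minimum $\nu$, attained only at $x=(1+\beta)/2$.
Hence $x_\gamma T^*\le\ell/\nu$, with equality only there. For
$\gamma\le\gamma_c$, $T^*$ solves the equation for $T_N$ with $N$ replaced by
$x_\gamma T^*$. The solution is strictly increasing in $N$ and homogeneous in
$(N,\ell)$, which proves the last claim in this range. For $\gamma>\gamma_c$,
$T_N$ keeps increasing with $\gamma$ while $T^*$ is constant.
\end{proof}

Table \ref{tab:num} evaluates the limiting coefficients for $\beta=0.2$.

\begin{table}[h]
\centering
\caption{Limiting block times per unit of $\ln(1/\varepsilon)$ for $\beta=0.2$\label{tab:num}}
\begin{tabular}{|l|c|c|c|c|c|}
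\hline
Load exponent $\gamma$ & $\to0$ & 0.040 & 0.265 & 0.631 ($\gamma_c$) & 1\\\hline
Optimum, $T^*/\ell$ & 1.24 & 1.88 & 2.84 & 3.27 & 3.27\\\hline
$N$ confirmations, $T_N/\ell$ & 1.70 & 2.10 & 2.84 & 3.61 & 4.26\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

We determined the least latency of B-RAN to first order at high security, for
every load and network size and over all designs of Section II. A network
with spare capacity $1-\rho$ can afford to pause only for block shortages of
probability about $1-\rho$ or less. It must cover the more frequent ones with
a standing backlog, and this changes the security exponent. The longest chain
with a two-stage gate attains the limit. The analysis assumes zero
propagation delay and a Poisson attacker. Positive delay, and puzzles that
let an attacker try many parent blocks at no cost, remain open.

\appendix

\subsection{Proof of Lemma \ref{lem:catch}}
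\begin{proof}
(a) Let $n=\lfloor xT\rfloor$, and suppose that each side has exactly $n$
successes in the window. The backlog is zero at the end of the window if, for
every $i$, the attacker's $i$-th success follows the $i$-th honest one. All
interleavings are equally likely, so by the ballot theorem this has
probability $1/(n+1)$.

Let $g\in[0,1]$ be the same probability given also the honest times. Since
$\E g=1/(n+1)$, we have $g\ge1/(2n+2)$ with conditional probability at least
$1/(2n+2)$. Take the event that there are $n$ honest blocks and
$g\ge1/(2n+2)$. For it,
\[
p\ge\frac{e^{-T}T^n}{n!\,(2n+2)},\qquad
r\ge q:=\frac{e^{-\beta T}(\beta T)^n}{n!\,(2n+2)} .
\]
By Stirling's formula, these bounds have orders $T^{-3/2}e^{-TI(x)}$ and
$T^{-3/2}e^{-T(J(x)-I(x))}$, uniformly in $x$.

(b) Cut the window into $\lceil\ell^{1/3}\rceil$ pieces of equal length
$y=\Theta(\ell^{2/3})$. Let $n_j$ be the honest count in piece $j$. By
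regularity, $|n_j-y|=O(\sqrt y\,\ell^{0.01})$, and the $i$-th honest block of
a piece comes at most $i+\ell^{0.35}$ after its start.

Delay every piece by $\Delta=\ell^{0.36}$, and require the following.
\begin{enumerate}
\item The attacker has exactly $n_j$ successes in the $j$-th delayed piece.
\item The $i$-th of them comes at least $i-\ell^{0.35}$ after the delayed start.
\item No honest block appears during the time $\Delta$ after the window.
\end{enumerate}
Since $\Delta>2\ell^{0.35}$ for large $\ell$, each of these successes follows
the corresponding honest block. The backlog is therefore zero at $t+T+\Delta$.

The first condition has probability
\[
\prod_je^{-\beta y}\frac{(\beta y)^{n_j}}{n_j!}
=e^{-Z}\prod_je^{-y}\frac{y^{n_j}}{n_j!}.
\]
By Stirling's formula, each factor of the last product is at least
$\exp(-O(\ell^{0.02}))$. Given the counts, the successes in a piece are
uniform order statistics. By the Dvoretzky--Kiefer--Wolfowitz inequality,
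with probability at least $1/2$ the $i$-th lies within $O(\sqrt y)$ of
$iy/n_j$ for all $i$. Since $|iy/n_j-i|\le|y-n_j|$, the second condition then
holds in that piece. The third condition is independent of the others and has
probability $e^{-\Delta}$. Multiplying these estimates proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:second}}
\begin{proof}
Put $T'=2\ell/J(\sqrt\beta)$, so that $T'>4T_0$. Extend all processes to
negative times. Call a time $u$ regular if $H$, $R$ and $X$ are regular on
$[u-T'-1,u+1]$. Define
\[
d(u)=T_0-\kappa\bigl(H(u-T_0,u]-T_0\bigr),
\]
and let $Z_u(y)$ be \eqref{eq:Z} for the window $(u-y,u]$. At a regular time,
$|d(u)-T_0|=O(\ell^{0.51})$. For $y\le T'$ we also have
\begin{equation}\label{eq:Zd}
Z_u(y)=\ell+J(1)(y-d(u))+O\bigl((1+\sqrt{|y-T_0|})\,\ell^{0.01}\bigr).
\end{equation}
When $|y-d(u)|\ge\ell^{0.4}$, the error term is $o(|y-d(u)|)$.

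\emph{Lower bound.} For each integer length $y\le T'$, apply
\eqref{eq:mirror} to the window event $\{r\ge\varepsilon e^{\ell^{0.3}}\}$.
The time-averaged probability that this event and $F>0$ both occur for some
such window ending at $u$ is $O(\ell^2e^{-\ell^{0.3}/2})$, which is
negligible.

At a regular time $u$, take $y=\lfloor d(u)-\ell^{0.4}\rfloor$. By
\eqref{eq:Zd} and Lemma \ref{lem:catch}(b), the window $(u-y,u]$ has
$r\ge\varepsilon e^{\ell^{0.3}}$. Apart from a negligible time-averaged
probability, it therefore has $F=0$, and
\[
V(u)\ge X(u-y,u]\ge X(u-T_0,u]+\rho s(d(u)-T_0)-O(\ell^{0.4}).
\]
Use this in \eqref{eq:drain} at $u=t-vT_0$, for $v$ in a fixed finite set
$\mathcal V$. With the same type of exception,
\[
V(t)\ge\rho sT_0+s\sqrt{T_0}\max_{v\in\mathcal V}Y_1(v)-O(\ell^{0.4}),
\]
where
\[
Y_1(v)=\frac{X(t-(v+1)T_0,t]-svT_0+\rho s\bigl(d(t-vT_0)-2T_0\bigr)}{s\sqrt{T_0}} .
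\]
The right side of the bound on $V(t)$ has second moment $O(\ell^2)$, and
$V\ge0$. By Cauchy--Schwarz, the exceptions cost $o(1)$ in the time average.

By the central limit theorem, $Y_1$ converges on $\mathcal V$, with bounded
second moments, to
\[
\kappa(B(v+1)-B(v))+\sqrt{2/c}\,B''(v+1)-\theta v ,
\]
where $B''$ is a Brownian motion independent of $B$. Write
$B''(v+1)=B''(1)+B'(v)$ and note that $\E B''(1)=0$. Let $\mathcal V$
increase to a dense set and use \eqref{eq:VL}. This gives
$\Lat^*\ge T_0+(\Psi-o(1))\sqrt{T_0}$. The finiteness of $\Psi$ is shown
below.

\emph{A secure gate.} Use the longest chain. A request that arrives at $a$
becomes eligible at the first integer time $u>a$ at which
\[
(G(u)-G(a))\ln\frac1\beta-(1-\beta)(u-a)\ge\ell+\ell^{0.3},
\]
or at age $T'$ if that is earlier. Fix $a$ and $u\le a+T'$, and let
$n=O(\ell)$ be the least growth that passes the test. For every integer
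$j\le n$ we have $\Pr\{M_-+M_+\ge j\}\le(n+1)\beta^j$. By Lemma
\ref{lem:settle}, the probability of passing at $u$ while unsettled is at most
\[
(n+1)\beta^n\,\E\beta^{-A(a,u]}=(n+1)\beta^ne^{(1-\beta)(u-a)}
\le(n+1)\varepsilon e^{-\ell^{0.3}} .
\]
There are $O(\ell)$ such times. As in Theorem \ref{thm:secure}, the deadline
$T'$ adds $O(\varepsilon^2)$. The gate is thus $\varepsilon$-secure for small
$\varepsilon$.

\emph{Its latency.} Suppose there is no attack. By \eqref{eq:Zd}, at a
regular integer time $u$ all requests older than $d(u)+\ell^{0.4}$ are
eligible. Outside an event of negligible probability, all integers in
$[t-\ell^3-1,t]$ are regular. Then for all real $u\in[t-\ell^3,t]$,
\[
U(u)\le R(u-T_0,u]+\lambda^a(d(u)-T_0)+O(\ell^{0.4}).
\]
We always have $U(u)\le R(u-T',u]$. The expression in \eqref{eq:loynes} is
thus at most $R(t-T',t]$ plus a random walk with drift
$-\eta c=-\Theta(\ell^{-1/2})$, run for time $t-u$. It follows that $Q(t)$
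has second moment $O(\ell^2)$. It also follows that the expression is
negative for all $u<t-\ell^3$, except with negligible probability. Hence
\[
\E Q(t)\le\lambda^aT_0+c\sqrt{T_0}\;\E\sup_{v\ge0}Y_2(v)+O(\ell^{0.4}),
\]
where
\[
Y_2(v)=\frac{R(t-(v+1)T_0,t]-C(t-vT_0,t]+\lambda^a\bigl(d(t-vT_0)-2T_0\bigr)}{c\sqrt{T_0}} .
\]
By Donsker's theorem, $Y_2$ converges on compact intervals to the process
defining $\Psi$ plus a centered variable that does not depend on $v$. That
variable comes from $R(t-T_0,t]$.

The process $Y_2(v)+\eta\sqrt{T_0}\,v$ is a sum of scaled compensated Poisson
processes. By Doob's inequality, the supremum of its absolute value over
$[0,j+1]$ has sixth moment $O(j^3)$ for $j\ge1$, uniformly in $\varepsilon$.
Therefore
\[
\E\Bigl(\sup_{j\le v\le j+1}Y_2(v)-Y_2(0)\Bigr)^+=O(j^3/j^5)=O(j^{-2}).
\]
Restricting $v$ to $[0,k]$ thus changes the mean supremum by $O(1/k)$, and
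the same is true of the limit process. On $[0,k]$, the sixth moment bound
gives uniform integrability. So $\Psi<\infty$ and $\E\sup_vY_2(v)\to\Psi$.
Dividing by $\lambda^a=\rho c$ gives the upper bound.

\emph{Strictness.} Let $v^*$ maximize $\sqrt{2/c}\,B'(v)-\theta v$. This
maximum has mean $1/(c\theta)$. Since $v^*$ is independent of $B$, the process
defining $\Psi$ has the same mean at $v^*$. Given $B'$, the difference between
its values at $v^*+1$ and $v^*$ is a nondegenerate Gaussian variable, which is
positive with positive probability. Hence $\Psi>1/(c\theta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ling} X. Ling, Y. Le, J. Wang, Z. Ding, and X. Gao, ``Practical
modeling and analysis of blockchain radio access network,'' arXiv:1911.12537, 2019.
\bibitem{Hier} ``Hierarchical blockchain radio access networks: Architecture,
modelling, and performance assessment,'' arXiv:2412.19838, 2024.
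\bibitem{Markov} ``Markov chain-based model of blockchain radio access
networks,'' arXiv:2508.14519, 2025.
\bibitem{Nakamoto} S. Nakamoto, ``Bitcoin: A peer-to-peer electronic cash system,'' 2008.
\bibitem{GuoRen} D. Guo and L. Ren, ``Bitcoin's latency--security analysis
made simple,'' arXiv:2203.06357, 2022.
\bibitem{LiGuoRen} J. Li, D. Guo, and L. Ren, ``Close latency--security
trade-off for the Nakamoto consensus,'' arXiv:2011.14051, 2020.
\bibitem{SZ} Y. Sompolinsky and A. Zohar, ``Secure high-rate transaction
processing in Bitcoin,'' in \emph{Financial Cryptography and Data Security}, 2015.
\bibitem{Doger} M. Doger and S. Ulukus, ``Transaction capacity, security and
latency in blockchains,'' arXiv:2402.10138, 2024.
\bibitem{Wald} A. Wald, ``Sequential tests of statistical hypotheses,''
\emph{Ann. Math. Statist.}, vol. 16, 1945.
\bibitem{Hoeffding} W. Hoeffding, ``Asymptotically optimal tests for
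multinomial distributions,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{Forney} G. D. Forney, ``Exponential error bounds for erasure, list,
and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.
\bibitem{Lalitha} A. Lalitha and T. Javidi, ``Reliability of sequential
hypothesis testing can be achieved by an almost-fixed-length test,'' in
\emph{Proc. IEEE ISIT}, 2016.
\bibitem{PassShi} R. Pass and E. Shi, ``Rethinking large-scale consensus,''
in \emph{Proc. IEEE Computer Security Foundations Symp.}, 2017.
\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent
inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.
\end{thebibliography}

\end{document}
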